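# A Conservation Law and Sharp Tracking Thresholds for Principal Flows

Claude

*Autonomous unpublished manuscript*

We ask whether a curve steered by local principal component analysis follows the curve that generated the data, as the scale $h$ tends to zero. The data lie along a closed curve in a Riemannian manifold, with isotropic noise bounded by a small multiple of $h$. The kernel is smooth and compactly supported, and tracking means following the curve to within $o(h)$. We show that the integral curve of the first local eigenvector, the *greedy flow*, obeys a conservation law that cancels its errors to first order. Two thresholds follow for flows started within $o(h)$ of the curve. At the population level, the greedy flow tracks a $C^{1,\alpha}$ curve carrying a positive $C^\beta$ density if $\alpha>1/3$, $\beta>1/3$ and $\alpha+\beta>1$. If any of these inequalities is strictly reversed, then for every kernel there is a noiseless planar example in which the flow leaves the data along a sequence of scales. For $n$ observations from a smooth curve and density, with nonzero noise proportional to $h$ and $nh\to\infty$, the greedy flow tracks if and only if $nh^{3/2}\to\infty$. We then consider the work-maximizing principal flow, taken over rectifiable curves in a domain defined by the data. For strictly log-concave kernel profiles it tracks every $C^1$ curve with a continuous positive density once $nh/\log(1/h)\to\infty$, even when both of its ends are free.

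KEY WORDS: Adiabatic invariant; Free boundary; Local covariance; Manifold; Mean shift; Principal component analysis.

## 1. INTRODUCTION

Many nonlinear methods of dimension reduction are assembled from linear ones. A principal component analysis (PCA) is run in a small neighborhood of each point, and the resulting directions are joined into a curve or a surface. The second step carries a risk that the first does not. Errors of direction add up along the path, and a path that strays by one neighborhood radius has no data left to steer it.

The principal flow of Panaretos, Pham, and Yao (2014) is a basic construction of this kind on Riemannian manifolds. Its authors first considered simply following the leading local eigenvector. They set this greedy rule aside as unstable, and instead maximized the work done by the eigenvector field. Their examples show the flow tracing a curved band of data at small scales. Three questions remained:

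1. *Recovery.* Does either curve recover an underlying curve as the scale tends to zero?
2. *Stability.* Is the variational definition provably more stable than the greedy one, and by how much?
3. *Free boundary.* What happens when no starting point is prescribed?

Related theory falls into two groups. The first estimates tangent spaces and submanifolds by local fits anchored to the data (e.g., Aamari and Levrard 2019; Aizenbud and Sober 2021; Puchkin and Spokoiny 2022). There errors are not propagated along a path. The second studies integral curves of an estimated field that converges to a fixed smooth field on an open set (Koltchinskii, Sakhanenko, and Cai 2007; Chang, Hu, and Mostajeran 2026). The closest work in this group is that of Qiao and Polonik (2016), who treat Hessian eigenvectors of a smooth planar density. Our field is different, since it exists only in a tube of width $h$ and varies by order one across it.

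Principal flows themselves have been extended to prescribed endpoints, with a study of their limiting behavior under noise (Yao, Xia, and Fan 2019), and to higher dimensions (Yao, Eltzner, and Pham 2016; Akhøj et al. 2023). We know of no earlier result locating the boundary between success and failure.

This article answers the three questions for data along a closed curve. Pointwise accuracy does not settle them. On a $C^{1,\alpha}$ curve the local eigenvector has error of order $h^\alpha$. For $\alpha<1$, integrating this bound does not even keep the flow inside the tube. What decides the matter is a conservation law (Section 3). It leads to a regularity threshold (Section 4) and a sample size threshold (Section 5) for the greedy flow, each with a converse. For suitable kernels the variational flow is subject to neither, and it needs no starting point (Section 6). Proofs are in the Appendix.

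## 2. GREEDY AND VARIATIONAL FLOWS

### 2.1 Preliminaries

Let $M$ be a complete smooth Riemannian manifold of dimension $r\ge2$, with distance $d$. The kernel is $K(t)=k(t^2/2)$, where the profile $k$ is $C^\infty$ on $[0,\infty)$, positive on $[0,1/2)$, and zero elsewhere. The local tangent covariance of a probability measure $P$ is

$$\Sigma_h(x)=\frac{\int K(d(x,y)/h)\,\log_xy\otimes\log_xy\;dP(y)}{\int K(d(x,y)/h)\,dP(y)}.$$

It is defined at points less than $h$ from the support of $P$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and $e$ is a unit eigenvector for $\lambda_1$.

Let $\Gamma$ be a closed embedded $C^1$ curve of length $L$, parameterized periodically by arc length. Let $S$ have a continuous positive density $f$ on $\mathbb R/L\mathbb Z$. An observation is

$$X=\exp_{\Gamma(S)}(\sigma hZ).\tag{1}$$

Here $Z$ is independent of $S$ and is read in an orthonormal frame. Its law is fixed, invariant under orthogonal maps, supported in the unit ball, and not concentrated at zero. The ratio $\sigma$ is fixed in $[0,\sigma_*]$, where $\sigma_*>0$ depends only on $k$ and $r$. When $\sigma>0$, the scale is thus a fixed multiple of the noise level.

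In the *population case*, $P$ is the law of $X$. In the *sample case*, it is the empirical measure of $n$ independent copies, and $h=h_n\to0$. Hölder exponents lie in $(0,1]$, with $1$ meaning Lipschitz.

### 2.2 Definition of the Flows

Fix a length $\ell\in(0,L)$ and nonrandom starting points $x_h$ with $d(x_h,\Gamma(0))=o(h)$. We treat the direction of increasing parameter. The other direction is symmetric.

*Definition 2.1 (Greedy Flow).* The greedy flow solves $\dot\gamma=e(\gamma)$ with $\gamma(0)=x_h$. The sign of $e$ is chosen continuously and agrees initially with $\dot\Gamma(0)$. The flow continues while $\Sigma_h$ is defined and $\lambda_1$ is simple.

The variational problem needs a domain on which $e$ can be oriented. Take those components of $\{\lambda_1>2\lambda_2\}$ that meet the support of $P$, and let $\mathcal N_h$ be the closure of their union.

*Definition 2.2 (Variational Flow).* Let $W=\lambda_1e$ be oriented continuously on $\mathcal N_h$, in agreement with $\dot\Gamma$. A variational flow maximizes the work $\int\langle W(\gamma),\dot\gamma\rangle\,dt$ over unit speed rectifiable curves in $\mathcal N_h$ of length at most $\ell$. It is *anchored* if $\gamma(0)=x_h$ is imposed, and *free* otherwise.

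The functional is that of Panaretos, Pham, and Yao (2014). We specify the domain. We also drop their side conditions (two derivatives, injectivity and a given initial velocity), so that the class of curves is compact.

*Definition 2.3 (Tracking).* Curves $\gamma_h$ track $\Gamma$ if they are defined on $[0,\ell]$ for small $h$ and, for some numbers $s_h$,

$$h^{-1}\sup_{t\le\ell}d(\gamma_h(t),\Gamma)\to0,\qquad\sup_{t\le\ell}d(\gamma_h(t),\Gamma(s_h+t))\to0.$$

In the sample case these requirements are understood in probability.

The first condition says that the error is negligible relative to the scale, and hence to the noise level when $\sigma>0$. The second says that the flow orders the curve correctly and recovers arc length.

## 3. A CONSERVATION LAW

Put $G(t)=\int_t^\infty k$, and define the unnormalized mean shift

$$m(x)=\int G\big(d(x,y)^2/2h^2\big)\,\log_xy\;dP(y).$$

Along a unit speed curve with curvature vector $\kappa=\nabla_{\dot\gamma}\dot\gamma$, write $m=b\dot\gamma+a$ with $a\perp\dot\gamma$.

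*Proposition 3.1 (Conservation Law).* Let $P$ be supported in a fixed compact set, and let $h$ be small. Along a greedy flow,

$$\nabla_{\dot\gamma}a=-b\kappa-\langle a,\kappa\rangle\dot\gamma+R,\qquad\frac{d}{dt}\frac{|a|^2}{2}=-b\langle a,\kappa\rangle+\langle a,R\rangle,\tag{2}$$

where $|R|\le Ch^2\int G(d(\gamma,y)^2/2h^2)\,dP(y)$. In Euclidean space $R=0$, and $m$ changes only in the direction of motion.

For data spread uniformly along a straight line, $b$ and $\kappa$ both vanish near the line, and $|a|$ measures the distance from it. When the data are perturbed, the rate of change of $|a|$ is a product of two small quantities. So errors of direction do not accumulate at first order. Neither is there a force that pulls the flow back.

The ingredients of (2) are classical. The mean shift is a gradient (Fukunaga and Hostetler 1975; Cheng 1995), and local covariance is tied to the Hessian of a kernel smoother (Ozertem and Erdogmus 2011). The identity is then an analog of Rodrigues' formula for lines of curvature. Our contribution is to determine how its small terms add up over $1/h$ neighborhoods. For this we treat $|a|$ as an adiabatic invariant in the sense of mechanics (Arnold, Kozlov, and Neishtadt 2006).

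## 4. THE REGULARITY THRESHOLD

*Theorem 4.1 (Tracking).* In the population case, suppose that $\Gamma\in C^{1,\alpha}$ and $f\in C^\beta$, with

$$\alpha>\tfrac13,\qquad\beta>\tfrac13,\qquad\alpha+\beta>1.\tag{3}$$

Then the greedy flow tracks $\Gamma$. Moreover, for small $h$,

$$\sup_{t\le\ell}d(\gamma_h(t),\Gamma)\le C\{d(x_h,\Gamma(0))+h^{1+\theta}\},\qquad\theta=\min\Big\{\alpha+\beta-1,\frac{3\alpha-1}2,\frac{3\beta-1}2\Big\}.$$

For $\alpha=\beta=1$, a flow started on the curve has error $O(h^2)$ along its whole length.

The conditions can be read off (2). Across one neighborhood the tangent varies by $\varepsilon=h^\alpha$ and the density by $\eta=h^\beta$. The terms of order $\varepsilon^2$ and $\eta^2$ turn out to be total derivatives. Terms of order $\varepsilon^3$, $\eta^3$ and $\varepsilon\eta$ remain, and (3) says that each is $o(h)$. All three really occur, whatever the kernel.

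*Theorem 4.2 (Loss of the Curve).* Suppose that $\alpha<1/3$, or $\beta<1/3$, or $\alpha+\beta<1$. For every kernel as in Section 2.1, there are a closed embedded $C^{1,\alpha}$ curve in $\mathbb R^2$, a positive density $f\in C^\beta$, and scales $h_i\to0$ with the following property. In the population case with $\sigma=0$, the greedy flow at scale $h_i$, started at distance $h_i^2$ from $\Gamma(0)$, reaches the boundary of the domain of $\Sigma_{h_i}$ before it has length $L/3$. If $\alpha<1/3$, the density can be taken smooth. If $\beta<1/3$, the curve can instead be taken smooth.

These flows use infinitely many noiseless observations, and they still run out of data. The exponent $1/3$ arises as in Onsager's criterion for conservation of energy in fluids (Constantin, E, and Titi 1994), from a cubic flux across scale $h$. The example for $\alpha<1/3$ borrows the corrugations of Nash (1954): fine wrinkles store extra length, and so imitate a varying density.

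## 5. THE SAMPLE SIZE THRESHOLD

*Theorem 5.1 (Sample Size).* In the sample case, suppose that $\Gamma$ and $f$ are smooth, $0<\sigma\le\sigma_*$, and $nh\to\infty$. Then the greedy flow tracks $\Gamma$ if and only if

$$nh^{3/2}\to\infty.$$

A neighborhood holds about $nh$ points, so the local direction has error of order $(nh)^{-1/2}$. If these errors performed a random walk, tracking would require $nh^2\to\infty$. By (2), the effective steps have the smaller size $(nh)^{-1}$, in units of $h$. A reflection symmetry makes them nearly centered. After $1/h$ steps their sum is of order $(nh^{3/2})^{-1}$.

## 6. VARIATIONAL FLOWS WITH ANCHORED OR FREE BOUNDARY

*Theorem 6.1 (Variational Tracking).* Suppose that $(\log k)''<0$ on $[0,1/2)$. Let $\Gamma$ be $C^1$, and let $f$ be continuous and positive. Consider the population case, or the sample case with $nh/\log(1/h)\to\infty$. For small $h$, and with probability tending to one in the sample case, $W$ can be oriented on $\mathcal N_h$ and both anchored and free variational flows exist. They track $\Gamma$, uniformly over the choice of maximizer.

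The kernel $K(t)=\exp\{-1/(1-t^2)\}$, $t<1$, satisfies the hypothesis. Its role is to make $\lambda_1$ largest on the curve, which supplies the restoring force that the greedy flow lacks.

For such kernels the variational flow tracks all the curves of Theorem 4.2. It also tracks smooth noisy curves throughout the range

$$h^{-1}\log(1/h)\ll n\lesssim h^{-3/2},$$

where the greedy flow does not. This gives a polynomial separation between the two definitions.

## 7. DISCUSSION

The greedy rule is more stable than the accuracy of its directions would suggest, because of (2). It nevertheless has sharp limits, and the variational definition goes beyond them. Theorem 5.1 also bears on the choice of scale. When $h$ is matched to the noise level, greedy tracking requires $h\gg n^{-2/3}$, whereas variational tracking is guaranteed for $h\gg n^{-1}\log n$.

The thresholds describe these two procedures and are not minimax bounds. Methods that alternate a PCA step with a mean shift step, such as that of Einbeck, Tutz, and Evers (2005), are not covered. We have not settled the boundary of the region (3), nor treated discontinuous kernels or curves with endpoints. For the free flow, Theorem 6.1 shows that an arc of the right length is recovered but does not say which arc.

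## APPENDIX

### Proofs of Formal Statements

*Proof of Proposition 3.1.* The gradient of $d(\cdot,y)^2/2$ at $x$ is $-\log_xy$. Also $\nabla_v\log_xy=-v+O(d(x,y)^2|v|)$, with no error in Euclidean space. Since $G'=-k$,

$$\nabla_vm=h^{-2}\Big(\int K\,dP\Big)\Sigma_hv-\Big(\int G\,dP\Big)v+O\Big(h^2|v|\int G\,dP\Big).$$

For $v=\dot\gamma$, the first two terms are multiples of $\dot\gamma$. Differentiating $a=m-b\dot\gamma$ therefore gives the normal part of the first identity. Differentiating $\langle a,\dot\gamma\rangle=0$ gives its tangential part. Taking the inner product with $a$ gives the second identity. □

**Rescaling.** From now on, unless we say "original units," distances and the measure $P$ are both divided by $h$. We keep the notation $\Gamma(s)$ and $f(s)$ in the rescaled parameter, and put $N=\ell/h$. Constants do not depend on $h$, $n$, or the position along $\Gamma$.

Let $\Phi(t)=\int_t^\infty G$ and $\Psi(y)=\Phi(|y|^2/2)$. For a measure $\mu$ on $\mathbb R^r$, call $u=\Psi*\mu$ its potential. Then $m=\nabla u$, and $e$ is the top eigenvector of $\nabla^2u$. We regard $b=\langle\nabla u,e\rangle$, $a=\nabla u-be$ and $\kappa=(e\cdot\nabla)e$ as fields.

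In normal coordinates on a ball of fixed rescaled radius, the metric and the logarithm differ from the Euclidean ones by $O(h^2)$, with any fixed number of derivatives. So these fields on $M$ differ from their Euclidean versions by $O(h^2)$ in $C^1$, whenever the local mass is bounded and the top eigengap of $\nabla^2u$ is bounded below.

Write points as $(x,z)\in\mathbb R\times\mathbb R^{r-1}$, and let $\Psi_\sigma=\mathbb E\Psi(\cdot-\sigma Z)$. A noisy straight line of unit density has the radial potential

$$U(z)=\int\Psi_\sigma(t,z)\,dt.$$

For $\sigma=0$ we have $\nabla^2U(0)=-\{\int G(t^2/2)\,dt\}\,\mathrm{Id}$. We may thus fix small $\rho$ and $\sigma_*$ so that $\nabla^2U$ is uniformly negative definite on $|z|\le4\rho$. There $|\nabla U(z)|\asymp|z|$. Define the radial differential operator

$$D=\{(\nabla^2U)^{-1}\nabla U\}\cdot\nabla_z,$$

whose coefficients are $O(|z|)$.

*Lemma A.1.* Let $u=cU+v$ on a cylinder $I\times\{|z|\le4\rho\}$, with $c$ in a compact subset of $(0,\infty)$. There is $\delta_*>0$ such that, if $\|v\|_{C^4}\le\delta\le\delta_*$, the top eigenvalue is simple and

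$$e-(1,0),\quad b,\quad\kappa,\quad a-(0,c\nabla U)\quad\text{are }O(\delta)\text{ in }C^1.$$

Moreover,

$$b=(1-D)v_x+O(\delta^2),\qquad\kappa=\big(0,-(c\nabla^2U)^{-1}\nabla_zv_{xx}\big)+O(\delta^2),\tag{A.1}$$

$$-b\langle a,\kappa\rangle=Q(v,v)+O(\delta^3),\qquad Q(v,\tilde v):=\{(1-D)v_x\}\,D\tilde v_{xx}.\tag{A.2}$$

*Proof.* The unperturbed Hessian $\mathrm{diag}(0,c\nabla^2U)$ has the simple top eigenvalue $0$, with a uniform gap. The corresponding eigenvector depends smoothly on the matrix, so

$$e=\big(1,-(c\nabla^2U)^{-1}\nabla_zv_x\big)+O(\delta^2)\quad\text{in }C^2.$$

Substitute this in the definitions, noting that $\kappa=\partial_xe+O(\delta^2)$. □

*Lemma A.2.* Let $\Theta(s,t)$ be continuous and compactly supported. Suppose that it integrates to zero in each variable and that $\Theta(-s,-t)=-\Theta(s,t)$. For continuous $g$, put

$$H(y)=-\frac14\iint\Theta(s,t)\int_{-s-t}^0\{g(y+s+w)-g(y+t+w)\}^2\,dw\,ds\,dt.$$

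Then $H'(y)=\iint\Theta(s,t)\,g(y+s)\,g(y+t)\,ds\,dt$.

*Proof.* The inner integral has derivative

$$\{g(y+s)-g(y+t)\}^2-\{g(y-t)-g(y-s)\}^2.$$

By the antisymmetry of $\Theta$, the two terms contribute equally. Expand the square. The terms that depend on only one of $s$ and $t$ integrate to zero. □

*Proof of Theorem 4.1.* Put $\varepsilon=h^\alpha$, $\eta=h^\beta$ and $\delta=\varepsilon+\eta$. Let $\tau(s)\in\mathbb R^r$ be the velocity of $\Gamma$ in a frame that is parallel along $s\in\mathbb R$. On intervals of bounded length, $\tau$ varies by $O(\varepsilon)$ and $f$ by $O(\eta)$.

*Step 1: One neighborhood.* For an integer $j$, use the frame to define normal coordinates at $\Gamma(j)$. Write points as $x\tau(j)+z$ with $z\perp\tau(j)$. For bounded $t$,

$$\Gamma(j+t)=\int_0^t\tau(j+s)\,ds+O(h^2)=t\tau(j)+\varphi(t)+O(\varepsilon^2),$$

where $\varphi(0)=0$ and $\varphi'(t)$ is the projection of $\tau(j+t)$ on $\tau(j)^\perp$. No other part of $\Gamma$ is nearby when $h$ is small. Averaging over the noise replaces $\Psi$ by $\Psi_\sigma$, up to $O(h^2)$.

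With $c_j=f(j)$, Taylor's formula gives $u=c_jU+v^f+v^\Gamma+O(\delta^2)$ in $C^4$ on $[-1,2]\times\{|z|\le4\rho\}$, where

$$v^f=\int\Psi_\sigma(x-t,z)\{f(j+t)-c_j\}\,dt,\qquad v^\Gamma=-c_j\int\nabla_z\Psi_\sigma(x-t,z)\cdot\varphi(t)\,dt.$$

These terms are $O(\eta)$ and $O(\varepsilon)$, respectively.

Suppose that the flow crosses the normal disc at $\Gamma(j)$ at $z_j\in\mathbb R^r$, with $|z_j|\le2\rho$. By Lemma A.1 it reaches the next disc in time $1+O(\delta)$. Meanwhile $z$ changes by $O(\delta)$, and $z_{j+1}-z_j=O(\delta)$. Let $E_j$ be the value of $|a|^2/2$ at the $j$th crossing. The cross terms of $Q$ are $O(\varepsilon\eta|z_j|)$, and $h^2\le\varepsilon\eta$. Hence (2) and (A.2) give

$$E_{j+1}-E_j=\int_0^1\{Q(v^f,v^f)+Q(v^\Gamma,v^\Gamma)\}(x,z_j)\,dx+O(\delta^3+\varepsilon\eta|z_j|).\tag{A.3}$$

*Step 2: The quadratic terms telescope.* We have

$$Q(v^f,v^f)(x,z)=\iint\Theta_1(s,t)\,f(j+x+s)\,f(j+x+t)\,ds\,dt,$$

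with $\Theta_1=\{(1-D)\partial_x\Psi_\sigma(-s,z)\}\{D\partial_x^2\Psi_\sigma(-t,z)\}$. The first factor is odd in $s$, the second is even in $t$, and both integrate to zero.

By radial symmetry, $(1-D)\nabla_z\Psi_\sigma(-s,z)=B_1(s)z$ and $D\nabla_z\partial_x\Psi_\sigma(-t,z)=B_2(t)z$. Here $B_1$ is even, $B_2$ is odd, and both depend smoothly on $|z|^2$. The integral of $B_1$ vanishes because $(1-D)\nabla U=0$. Moving one derivative onto $\varphi$ gives

$$Q(v^\Gamma,v^\Gamma)(x,z)=c_j^2\iint B_1(s)B_2(t)\,\langle z,\tau(j+x+s)\rangle\langle z,\tau(j+x+t)\rangle\,ds\,dt.$$

Apply Lemma A.2 with $g=f$ and with $g=\langle z,\tau\rangle$. The integral in (A.3) becomes $H(j+1,z_j,c_j)-H(j,z_j,c_j)$, for a single function $H(y,z,c)$ defined for $z\in\mathbb R^r$ with $|z|\le3\rho$. This function is built from squared increments of $f$ and $\tau$ over bounded intervals. Thus $H$ and its first derivatives in $(z,c)$ are $O(\delta^2)$. We may therefore replace $H(j+1,z_j,c_j)$ by $H(j+1,z_{j+1},c_{j+1})$ at cost $O(\delta^3)$.

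*Step 3: Summation.* Let $J\le2N$, suppose that $|z_j|\le2\rho$ for $j<J$, and put $\bar z=\max_{j\le J}|z_j|$. At the crossings, $|a|=c_j|\nabla U(z_j)|+O(\delta)$. Summing (A.3) gives

$$\bar z^2\le C(|z_0|^2+\delta^2+N\delta^3+N\varepsilon\eta\,\bar z).$$

Consequently

$$\bar z\le C\{|z_0|+\delta+(N\delta^3)^{1/2}+N\varepsilon\eta\}\le C(|z_0|+h^\theta).$$

Running the flow briefly forward or backward from $x_h$ shows that $|z_0|$ is at most a constant times the rescaled distance from $x_h$ to $\Gamma(0)$. The bound therefore tends to zero, and by induction it holds for all $J\le2N$. The $j$th crossing occurs at time $j\{1+O(\delta)\}+o(1)$. Returning to original units proves the theorem. □

*Proof of Theorem 4.2.* Here $r=2$ and $\sigma=0$. Multiplying $f$ by a constant changes nothing, so we do not normalize it. We first construct short patterns that lift the flow to a fixed rescaled height. A smooth fall in the density then removes it from the data.

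*Step 1: Three patterns.* Each pattern perturbs a straight line of unit density. In the plane, $a$ and $\kappa$ can be treated as signed scalars. By (2) and (A.1),

$$\dot a=-b\kappa=\frac{\{(1-D)v_x\}\,v_{xxz}}{U''}+O(\delta^3),\qquad a=U'(z)+O(\delta).\tag{A.4}$$

When integrating over a bounded interval we may freeze $z$, at cost $O(\delta^3)$. Let

$$U_\omega(z)=\int\Psi(t,z)\cos\omega t\,dt.$$

This is even in $z$ and tends to $U$ in $C^2$ as $\omega\to0$. Fix a small $\omega>0$.

(i) *The case $\alpha,\beta\ge1/3$ and $\alpha+\beta<1$.* Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'<1$. Put $\varepsilon=h^{\alpha'}$, $\eta=h^{\beta'}$ and $\delta=\varepsilon+\eta$. Take the graph of $-\varepsilon\cos\omega t$, with density $1+\eta\sin\omega t$ per unit length. Then

$$v=\varepsilon U_\omega'(z)\cos\omega x+\eta U_\omega(z)\sin\omega x+O(\delta^2).\tag{A.5}$$

In (A.4), the terms in $\varepsilon^2$ and $\eta^2$ are multiples of $\sin\omega x\cos\omega x$, and they average to zero. The mean of $\dot a$ over a period is therefore $\varepsilon\eta\,\psi(z)+O(\delta^3)$, where $\psi$ is continuous and

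$$\psi(0)=-\frac{\omega^3U_\omega(0)U_\omega''(0)}{2U''(0)}<0.$$

Fix $d_0\in(0,\rho/3)$ so that $\psi<0$ on $[-3d_0,3d_0]$. Since $\delta^3=O(h)=o(\varepsilon\eta)$, each period lowers $a$ by at least a constant times $\varepsilon\eta$. As $U'$ is decreasing, a flow that enters at height $o(1)$ reaches height $2d_0$ in $O(1/(\varepsilon\eta))=o(1/h)$ periods.

(ii) *The case $\alpha<1/3$.* Choose $\alpha'\in(\alpha,1/3)$. Put $\varepsilon=h^{\alpha'}$, $\Omega=h^{\alpha-\alpha'}$ and $\eta=\varepsilon^2\Omega$, so that $\eta\le\varepsilon$. Take unit density on the graph of

$$\varphi(t)=-\varepsilon\cos\omega t+2\Omega^{-1}\{\eta(2+\sin\omega t)\}^{1/2}\sin\Omega t.$$

Then $\varphi=O(\varepsilon)$, and

$$(1+\varphi'^2)^{1/2}=1+\eta(2+\sin\omega t)+\text{oscillating terms}+O(\varepsilon^2).$$

The oscillating terms here and in $\varphi$ have frequency $\Omega$ or $2\Omega$, and their amplitudes have bounded derivatives of every order. Since $\Omega$ is a negative power of $h$, repeated integration by parts makes their contributions to the potential $O(\varepsilon^2)$ in $C^4$.

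Thus (A.5) holds with $\delta=O(\varepsilon)$, apart from an extra term $2\eta U(z)$. That term does not depend on $x$, so it drops out of the leading term in (A.4). Since $\varepsilon^3=o(\varepsilon\eta)$ and $h=o(\varepsilon\eta)$, the conclusion of (i) holds again.

(iii) *The case $\beta<1/3$.* Keep the line straight, with density $1+\eta(\cos\omega t+\sin2\omega t)$. Here $|\eta|=h^{\beta'}$ with $\beta<\beta'<1/3$. Now

$$v=\eta(U_\omega\cos\omega x+U_{2\omega}\sin2\omega x),$$

and the quadratic term in (A.4) averages to zero at every height. Hence $a$ changes by $O(|\eta|^3)$ over a period. At both ends of a period, $a$ is the same function of $z$, with derivative bounded away from zero. So the return map satisfies $\Pi(z,\eta)=z+O(|\eta|^3)$. It is smooth and odd in $z$, whence

$$\Pi(z,\eta)=z\{1+\eta^3\chi(z,\eta)\}$$

for a smooth function $\chi$.

We compute $\chi(0,0)$ by linearizing at $z=0$; compare the return map formula of Gutierrez and Sotomayor (1982). Put $w=-u_{zz}(x,0)$ and $V=w+u_{xx}(x,0)$. The linearized flow is $dz/dx=-zw'/V$. Here

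$$w=w_0+\eta(w_1\cos\omega x+w_2\sin2\omega x),\qquad V=w_0+\eta(V_1\cos\omega x+V_2\sin2\omega x),$$

where $w_j=-U_{j\omega}''(0)$ and $V_j=w_j-j^2\omega^2U_{j\omega}(0)$. Expanding $1/V$ and integrating over a period gives

$$\log\partial_z\Pi(0,\eta)=-\pi w_0^{-3}V_1(V_1w_2-V_2w_1)\,\eta^3+O(\eta^4).$$

As $\omega\to0$, we have $V_1\to w_0$ and $V_1w_2-V_2w_1\sim3\omega^2w_0U(0)$. Thus $\chi(0,0)\ne0$.

Choose the sign of $\eta$ so that $\eta^3\chi(0,0)>0$, and fix a small $d_0\in(0,\rho/3)$. A flow that enters at a positive height of order $h$ reaches $2d_0$ in $O(|\eta|^{-3}\log(1/h))=o(1/h)$ periods.

In each case, switch the pattern on smoothly over a unit interval. Switch it off in the same way three units after the height $2d_0$ is reached. The latter change does not affect the earlier path. By Lemma A.1, the two transitions alter the height by $o(1)$, so the final height is $2d_0+o(1)$.

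In original units each pattern has length $o(1)$. The $C^{1,\alpha}$ norm of its graph and the $C^\beta$ norm of its density perturbation also tend to zero. The only nonobvious case is (ii), where the norm is $O\{\eta^{1/2}(\Omega/h)^\alpha\}=O(h^{(\alpha'-\alpha)(1/2-\alpha)})$.

*Step 2: One curve for infinitely many scales.* This step is in original units. Start with a smooth closed embedded curve containing $[-1,4]\times\{0\}$, so that $L\ge10$, and let $\Gamma(0)=(0,0)$. Choose a smooth positive density whose restriction to this segment satisfies

$$f=1\text{ on }[-1,\tfrac32],\qquad f'<0\text{ on }(\tfrac32,3],\qquad f(x)=\tfrac52-x\text{ on }[\tfrac{19}{10},\tfrac52-\tfrac{d_0}8].$$

We insert patterns successively in the intervals $I_i=(1-2^{-i},1-2^{-i-1})$, $i\ge1$. Flows start at $(0,h^2)$.

After $i-1$ insertions, the curve and density are still smooth. By Theorem 4.1, the flow arrives in $I_i$ at height $O(h^2)$. In case (iii) this height is also at least a constant times $h^2$. Indeed, in rescaled units the slope field is odd in $z$. By Lemma A.1 it is $O(h|z|)$ before the new pattern and $O(|\eta z|)$ in its initial transition, so the height changes by a bounded factor.

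For $h=h_i$ small enough, Step 1 thus supplies a pattern in $I_i$ of arbitrarily small norm with the following effect. The flow at scale $h_i$ reaches $x=5/4$ with length less than $3/2$, at a height in $(d_0h_i,3d_0h_i)$. At the fixed scale $h_i$, this property is stable under small perturbations of the curve and density, by continuous dependence for differential equations. Choose the later norms to be summable and small enough to preserve it for every $i$. The limiting curve and density have the asserted regularity.

*Step 3: Ejection.* Return to rescaled units, with $h=h_i$. Beyond $x=5/(4h)$ the data are straight and $f'\le0$. For $0<z<1$,

$$u_{xz}=\int\Psi_z(x-t,z)f'(t)\,dt\ge0.$$

By this and Lemma A.1, the flow reaches $x=3/(2h)$ at height at least $d_0$. From there on $u_{xz}>0$. So the top eigenvalue is simple, and both $x$ and $z$ increase along the flow.

Suppose that the flow reaches $x=2/h$ with $z<1$. On the linear part of the density, $u=c(x)U(z)$ with $c(x)=5/2-hx$. The Hessian has diagonal entries $0$ and $q=cU''$, and off-diagonal entry $p=-hU'>0$. Its top eigenvalue $\lambda$ is at most $p+\max(q,0)$. Hence

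$$\frac{dx}{dz}=\frac{\lambda-q}{p}\le1+\frac{\max(-q,0)}p.$$

Now $U'=-z\int G$ and $U''=-\int G+z^2\int k$, where $G$ and $k$ are evaluated at $(t^2+z^2)/2$ and integrated in $t$. It follows that $dx/dz\le1+c/(hz)$, and so

$$\frac{d(cz)}{dz}\ge-h.$$

Initially $cz\ge d_0/2$. Therefore $c\ge d_0/2-h\ge d_0/4$ as long as $z<1$, and the flow cannot leave the linear part. Being monotone and bounded, it has finite length and a limit point. The field is regular where $z<1$, so this point has $z=1$. It lies on the boundary of the domain of $\Sigma_h$. The total length in original units is less than $3<L/3$. □

*Proof of Theorem 5.1.* Put $\nu=nh$ and fix $\ell'\in(\ell,L)$. We follow the flow through at most $\ell'/h$ normal discs. This involves only observations whose parameter $S_i$ lies in an arc of probability $p$ bounded away from one.

We may work with a Poisson sample on this arc, by two facts. First,

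$$\frac{\Pr\{\mathrm{Bin}(n,p)=i\}}{\Pr\{\mathrm{Poi}(np)=i\}}=\frac{\Pr\{\mathrm{Poi}(n-np)=n-i\}}{\Pr\{\mathrm{Poi}(n)=n\}}\le C(1-p)^{-1/2},$$

so events of vanishing probability transfer to the original sample. Second, the two laws differ by at most $p$ in total variation (Barbour and Hall 1984).

*Step 1: Straightening.* Read the marks $Z_i$ in a smooth orthonormal frame whose first vector is $\dot\Gamma$. Let $F'=f$ and $c_j=f(j)$. The numbers $t_i=\{F(S_i)-F(j)\}/c_j$ form a homogeneous Poisson process of rate $\nu c_j$.

Give mass $1/\nu$ to each point $(t_i,0)+\sigma Z_i$, and write the potential of this straightened configuration as $c_jU+v_j$. For bounded $t_i$, these points are within $O(h)$ of the actual observations in normal coordinates at $\Gamma(j)$. Put

$$\delta_j=\|v_j\|_{C^4([-1,2]\times\{|z|\le4\rho\})}+\big|\nu^{-1}\#\{i:|t_i-\tfrac12|\le5\}-10c_j\big|.$$

Every derivative of $v_j$ is $1/\nu$ times a compensated Poisson integral of a bounded, compactly supported function. Sobolev's inequality therefore gives

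$$\mathbb E\delta_j^q\le C_q\nu^{-q/2}\qquad(q\ge1).\tag{A.6}$$

When $\delta_j\le\delta_*$, the actual fields $e,a,b,\kappa$ differ from the straightened ones by $O(h)$ in $C^1$. We decrease $\delta_*$ below as needed.

*Step 2: Reflection.* Suppose that $\delta_j\le\delta_*$, and let $a_\perp$ denote the last $r-1$ coordinates of $a$. By Lemma A.1, $a_\perp$ is a coordinate on each of the discs $x=0$ and $x=1$. For a fixed small $\rho_1$, every value $A$ with $|A|\le3\rho_1$ labels a point with $|z|\le\rho$.

Let $\Delta_j(A)=(\Delta_j^\perp(A),\Delta_j^E(A))$ be the change in $(a_\perp,|a|^2/2)$ along the straightened flow, from the point labeled $A$ on $x=0$ to the disc $x=1$. Let $\Delta_j^-$ be the analogous change when flowing backward from $x=1$ to $x=0$.

By (2), the derivative of $a_\perp$ is $-b\kappa_\perp-\langle a,\kappa\rangle e_\perp$, and that of $|a|^2/2$ is $-b\langle a,\kappa\rangle$. Both are $O(\delta_j^2)$ in $C^1$. Hence so are $\Delta_j$ and $\Delta_j^-$. Retracing a path gives

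$$\Delta_j^-\big(A+\Delta_j^\perp(A)\big)=-\Delta_j(A),$$

so $\Delta_j(A)+\Delta_j^-(A)=O(\delta_j^4)$ for $|A|\le2\rho_1$. The reflection $x\mapsto1-x$ preserves $\delta_j$ and the law of the configuration, and it exchanges $\Delta_j$ and $\Delta_j^-$.

Now set $\Delta_j=0$ when $\delta_j>\delta_*$. Also multiply it by a smooth cutoff that equals one on $|A|\le\rho_1$ and vanishes for $|A|\ge2\rho_1$. The preceding facts and (A.6) yield

$$\|\Delta_j\|_{C^1}\le C\delta_j^2,\qquad\sup_A|\mathbb E\Delta_j(A)|\le C\nu^{-2}.\tag{A.7}$$

*Step 3: A recursion.* Let $A_j$ and $E_j$ be the values of $a_\perp$ and $|a|^2/2$ when the actual flow crosses the normal disc at $\Gamma(j)$. While $|A_j|\le\rho_1$ and $\delta_j\le\delta_*$, the actual and straightened paths stay within $O(h)$ of each other for one step. Thus

$$A_{j+1}=A_j+\Delta_j^\perp(A_j)+O(h),\qquad E_{j+1}=E_j+\Delta_j^E(A_j)+O(h\delta_j+h^2).\tag{A.8}$$

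The second error comes from (2): the straightened $b$ and $\kappa$ are $O(\delta_j)$, each factor is perturbed by $O(h)$, and $R=O(h^2)$.

After either condition first fails, continue (A.8) without its error terms. If $\delta_0>\delta_*$, start it at zero. Then $(A_0,E_0)\to0$ in $L^2$. While the recursion follows the flow, the flow's distance from $\Gamma$ is comparable to $|A_j|$, up to $O(\delta_j+h)$.

Let $\mathcal F_j$ be generated by the observations on the arc with $S_i\le j+6$. Then $A_j$, $\Delta_j$ and $\delta_j$ are $\mathcal F_j$-measurable, and $(\Delta_j,\delta_j)$ is independent of $\mathcal F_{j-12}$. For $j\ge12$, put

$$Y_j=\Delta_j(A_{j-12})-(\mathbb E\Delta_j)(A_{j-12}).$$

Along each residue class modulo $12$, these are martingale differences. By (A.6), (A.7) and Burkholder's inequality,

$$\Big\|\max_{i\le J}\Big|\sum_{12\le j<i}Y_j\Big|\Big\|_{L^4}\le C\sqrt J/\nu.\tag{A.9}$$

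Also $|\Delta_j(A_j)-\Delta_j(A_{j-12})|\le C\delta_j^2\sum_{i=j-12}^{j-1}(\delta_i^2+h)$. So $(A_i-A_0,E_i-E_0)$ equals the sum in (A.9) plus a remainder. The maximum of this remainder over $i\le J$ has $L^2$ norm at most

$$C\{\nu^{-1}+J(\nu^{-2}+h)\}\ \text{ for }A,\qquad C\{\nu^{-1}+J(\nu^{-2}+h\nu^{-1/2}+h^2)\}\ \text{ for }E.\tag{A.10}$$

*Step 4: Sufficiency.* Suppose that $h\nu^2=(nh^{3/2})^2\to\infty$, and take $J=\lfloor\ell'/h\rfloor$. By (A.9) and (A.10), $\max_{j\le J}|E_j|\to0$ in probability. By (A.6) with $q=4$, so does $\max_{j\le J}\delta_j$.

While the recursion follows the flow, $|A_j|^2\le3E_j$. Hence, with probability tending to one, it follows the flow throughout. The distance from $\Gamma$ is then uniformly $o(1)$, and each step takes time $1+o(1)$. This is tracking.

*Step 5: Necessity.* Otherwise, pass to a subsequence on which $h\nu^2$ is bounded. Take $J=\lfloor t\nu^2\rfloor$ for a small fixed $t>0$, so that $J<N/2$. By (A.9) and (A.10), $\|A_j\|_{L^2}\le C\sqrt t+o(1)$ for $j\le J$.

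Let $y_j$ and $y_j^0$ be the first coordinates of $Y_j$ and of $\Delta_j(0)-\mathbb E\Delta_j(0)$. Their differences are again martingale differences along residue classes, bounded by $C(\delta_j^2+\nu^{-1})|A_{j-12}|$. Consequently, summing over $12\le j<J$,

$$\Big\|\sum(y_j-y_j^0)\Big\|_{L^2}\le Ct+o(1).\tag{A.11}$$

We next compute the variance of $\sum y_j^0$. The label $A=0$ corresponds to $z=O(\delta_j)$. Write $\nabla^2U(0)=-w_0\,\mathrm{Id}$. By (A.1), the first coordinate of $\Delta_j(0)$ is

$$-\frac1{c_jw_0}\int_0^1\xi(x)\zeta(x)\,dx+O(\delta_j^3),\qquad\xi=\partial_xv_j(\cdot,0),\quad\zeta=\partial_x^2\partial_{z_1}v_j(\cdot,0).$$

This remains valid when $\delta_j>\delta_*$, since the integral is then itself $O(\delta_j^3)$.

The processes $\xi$ and $\zeta$ are centered and stationary. Their covariance functions are $c_j\nu^{-1}R_1$ and $c_j\nu^{-1}R_2$, where $R_1$ and $R_2$ are supported in $[-2,2]$ and do not depend on $j$ or $n$. Their cross covariance vanishes, because $\partial_x\Psi$ is even in $z_1$, $\partial_x^2\partial_{z_1}\Psi$ is odd in $z_1$, and the noise is symmetric. Fourth cumulants are $O(\nu^{-3})$. Therefore

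$$\mathrm{cov}\{\xi(x)\zeta(x),\xi(x')\zeta(x')\}=c_j^2\nu^{-2}(R_1R_2)(x-x')+O(\nu^{-3}).$$

Straightenings at nearby indices agree up to a translation and displacements of size $O(h)=O(\nu^{-2})$. Terms whose indices are at least $12$ apart are independent. It follows that

$$\mathrm{var}\Big(\sum y_j^0\Big)\to t\,w_0^{-2}\int R_1R_2.\tag{A.12}$$

This integral is positive. Clearly $R_1(0)>0$. Also $R_2(0)>0$: with positive probability the noise has a nonzero $z_1$ coordinate, and $\partial_{z_1}\Psi(\cdot,z)$ is then a nonzero function of compact support. So the Fourier transforms of $R_1$ and $R_2$ are nonnegative, analytic, and not identically zero. Parseval's identity gives the claim.

Combine (A.9), (A.11) and (A.12) with the Paley–Zygmund inequality. There are constants $c_*,p_*>0$, independent of small $t$, such that

$$\Pr\Big(\Big|\sum y_j\Big|\ge2c_*\sqrt t\Big)\ge p_*$$

for large $n$. The remainder for $A$ in (A.10) is $O(t)+o(1)$. For small $t$, therefore, $|A_J|\ge c_*\sqrt t$ with probability at least $p_*/2$.

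By (A.6) with $q=6$, $\max_{j\le J}\delta_j\to0$ in probability. We may assume that $c_*\sqrt t<\rho_1$. Then, outside an event of vanishing probability, the recursion still follows the flow at the first index with $|A_j|\ge c_*\sqrt t$. At that index the flow is at a rescaled distance from $\Gamma$ that is bounded below.

The arc involved has probability $O(t)$. For small fixed $t$, the total variation bound transfers this event to the original sample, with probability bounded away from zero. So the flow does not track. □

*Proof of Theorem 6.1.*

*Step 1: The field.* For a noiseless straight line, the covariance at $(x,z)$ is block diagonal. Its transverse block is $zz^\top$, and its axial entry is

$$\Lambda(|z|)=\frac{\int t^2k(t^2/2+y)\,dt}{\int k(t^2/2+y)\,dt},\qquad y=|z|^2/2.$$

The derivative in $y$ is the covariance of $t^2$ and $(\log k)'(t^2/2+y)$, under the density proportional to $k(t^2/2+y)$. It is strictly negative. Since $\Lambda(|z|)\le1-|z|^2$, there is $d_1\in(0,1)$ with $\Lambda(d_1)=3d_1^2/2$. The following properties then hold.

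- On $|z|\le d_1$, the top eigenvalue is simple and equals $\Lambda$. It has a unique, nondegenerate maximum at $z=0$.
- The function $\lambda_1-2\lambda_2$ is positive on $|z|\le d_1/2$ and negative at $|z|=d_1$. Its radial derivative is negative on $d_1/3\le|z|\le d_1$.

Noise preserves the block structure and the radial symmetry. It changes the matrix by an amount that tends to zero in $C^2$ with $\sigma$. After decreasing $\sigma_*$, both properties therefore hold for the noisy line, and $\sigma_*<d_1/4$. We now write $\Lambda$ for the axial entry of the noisy line.

In normal coordinates along $\Gamma$, the actual covariance converges to this model in $C^1$, uniformly on the tube of radius $d_1$. In the population case this follows from uniform continuity of $\dot\Gamma$ and $f$.

In the sample case, consider the numerator and denominator of $\Sigma_h$, their derivatives, and the local masses. Each is an average of variables whose size and variance are $O(1/h)$. By Bernstein's inequality, a fixed deviation has probability at most $2\exp(-c_*nh)$ for some $c_*>0$. A net of fixed mesh has $O(1/h)$ points, and the local masses bound the derivatives between them. Since $nh/\log(1/h)\to\infty$, the convergence holds in probability. The rest of the argument is deterministic.

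It follows that $\mathcal N_h$ contains the tube of radius $d_1/2$ and lies in the tube of radius $d_1$. By the sign of the radial derivative, it also contains the shortest geodesics from its points to $\Gamma$.

Define a longitudinal coordinate on the tube by

$$s(y)=\frac{\int t\,K(d(y,\Gamma(t)))\,dt}{\int K(d(y,\Gamma(t)))\,dt},$$

with the integrals taken over the nearby arc. We lift $s$ continuously along curves. In normal coordinates at $\Gamma(t_0)$, we have $s=t_0+x+o(1)$ in $C^1$. Orient $W$ by $\nabla s$, and divide both $W$ and $\Lambda$ by $\Lambda(0)$. Uniformly on $\mathcal N_h$,

$$W=\Lambda(d(\cdot,\Gamma))\,\nabla s+o(1),\qquad|\nabla s|=1+o(1).$$

Maximizers exist, because curves of bounded length in $\mathcal N_h$ have compact families of Lipschitz parameterizations, on which the work is continuous.

*Step 2: Comparison.* Let $\gamma$ be a maximizer, of length $T\le N$. Write $d(t)=d(\gamma(t),\Gamma)$ and $s(t)=s(\gamma(t))$. Define the loss

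$$\mathcal L[t_1,t_2]=\int_{t_1}^{t_2}\{1-\langle W,\dot\gamma\rangle\}\,dt.$$

There is $\epsilon_h\to0$ such that the integrand is at most $3$ and at least

$$\max\{1-\Lambda(d(t)),\ (1-\dot s(t))/2\}-\epsilon_h.\tag{A.13}$$

For forward motion along $\Gamma$ it is at most $\epsilon_h$. Comparison with such motion gives $T\ge N\{1-o(1)\}$.

The curve $\gamma$ minimizes the loss among admissible curves of length $T$. Replace its tail by a geodesic to $\Gamma$ followed by motion along $\Gamma$, keeping the same length. This gives

$$\mathcal L[t_1,T]\le Cd(t_1)+\epsilon_h(T-t_1).\tag{A.14}$$

In the free case the head can be replaced in the same way:

$$\mathcal L[0,t_2]\le Cd(t_2)+\epsilon_ht_2.\tag{A.15}$$

If $s(t_2)\ge s(t_1)$, replace the part over $[t_1,t_2]$ by a path that goes to $\Gamma$, follows it, and returns to $\gamma(t_2)$. Then restore the length $T$, either by trimming the end or by extending it to $\Gamma$ and along $\Gamma$. The result is

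$$\mathcal L[t_1,t_2]\le C\{d(t_1)+d(t_2)+d(T)\}+C\epsilon_h(1+t_2-t_1).\tag{A.16}$$

We claim that every interval satisfies

$$\mathcal L[t_1,t_2]\le C+C\epsilon_h(t_2-t_1).\tag{A.17}$$

Only the case $s(t_2)<s(t_1)$ remains. Let $t_3$ be the first time after $t_2$ with $s(t_3)=s(t_1)$, or $T$ if there is none. By (A.13), $\mathcal L[t_1,t_3]\ge(1/2-\epsilon_h)(t_3-t_1)$. Comparison with (A.14) or (A.16) gives $t_3-t_1\le C$, and (A.17) follows.

*Step 3: Conclusion.* Fix a large number $B$, and call a quantity *small* if it tends to zero when first $h\to0$ and then $B\to\infty$. By (A.13) and (A.17), every interval of length $B$ contains a time at which $d$ is small. Also $s$ has a positive increment over every interval of length at least $B$.

Since $d$ is 1-Lipschitz, (A.13) has a further consequence. If the loss is small on an interval of length between $1$ and $4B$, then $d$ is uniformly small there.

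Apply (A.14) at a time $t_1\in[T-3B,T-2B]$ where $d$ is small. Then $d$ is small on $[T-2B,T]$, and in particular at $T$. For $t\in[2B,T-2B]$, apply (A.16) at such times in $[t-2B,t-B]$ and $[t+B,t+2B]$. For $t\le2B$, take such a time $t_2\in[2B,3B]$. Use (A.15) in the free case. In the anchored case use (A.16) with $t_1=0$, where $d(0)=o(1)$. Altogether, $\sup_td(t)\to0$.

In particular, the endpoint is interior to $\mathcal N_h$. Hence $T=N$, since a shorter curve could be extended with positive work. Finally, (A.13), (A.17) and $\dot s\le1+o(1)$ give

$$\sup_{t\le N}|s(t)-s(0)-t|=o(N).$$

In original units these are the two tracking conditions. None of the bounds depends on the choice of maximizer. □
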